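\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[Logarithmic coalescence by adding Poisson noise]{Perfect Simulation of Determinantal $L$-Ensembles: Logarithmic Coalescence by Adding Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a determinantal point process (DPP) with self-adjoint operator $\cK$, $\|\cK\|<1$. Let $J$ be the kernel of $\cK(I-\cK)^{-1}$, and suppose that $\tau=\int_E J(x,x)\,d\nu(x)$ is finite. Decreusefond, Flint and Low simulate this process by dominated coupling from the past (CFTP) and state a bound $O(\tau\log\tau)$ for the coalescence time. We run the coupling on the superposition of the DPP and an independent Poisson process, and remove the noise exactly at the end. For every such kernel, the mean coalescence time is then
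$$\Theta(\log\tau)\qquad(\tau\ge2).$$
Given pointwise access to $J$, an exact sample uses on average $O(\tau\log\tau)$ draws from $J(x,x)\,d\nu(x)/\tau$. This is optimal in the worst case among methods that access $\nu$ through such draws. Without noise, we show that the worst-case coalescence time is logarithmic for fixed $\|\cK\|<1/2$ and exponential for fixed $\|\cK\|>1/2$, so that the earlier bound fails in general. For stationary models on all of $\mathbb{R}^d$ with $\|\cK\|<1$, the noisy coupling coalesces in a bounded window in a time logarithmic in the volume of the window.
\end{abstract}

\maketitle

\section{Introduction}
Determinantal point processes were introduced by Macchi \cite{Macchi} to describe fermions, and their general theory was developed by Soshnikov \cite{Soshnikov} and by Shirai and Takahashi \cite{ST}. They have since become standard models of repulsion in spatial statistics \cite{LMR} and machine learning. When the operator $\cK$ of the process is self-adjoint with $\|\cK\|<1$, the process can be specified by the kernel $J$ of $\cK(I-\cK)^{-1}$, and it is called an $L$-ensemble. All the processes in this paper are of this kind.

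The usual simulation method, due to Hough et al.\ \cite{HKPV}, starts from a spectral representation, which is seldom available in the continuum. Decreusefond, Flint and Low \cite{DFL} proposed instead to use coupling from the past \cite{PW}, in the dominated form of Kendall and M{\o}ller \cite{KM}. This needs only values of $J$ and points drawn from $J(x,x)\,d\nu(x)$. They state that the coalescence time is $O(\tau\log\tau)$, where $\tau=\int_EJ(x,x)\,d\nu(x)<\infty$. Lavancier and Rubak \cite{LR} report, however, that the method can be very slow. For other point processes, logarithmic bounds for dominated CFTP are known under weak interaction (Huber \cite{Huber}). The same kind of condition underlies the infinite-volume sampler of Ferrari, Fern\'andez and Garcia \cite{FFG}.

More is known on finite sets. The Glauber dynamics of a DPP mixes rapidly \cite{CCCYZ}, and intermediate samples of nearly linear size suffice for approximate sampling \cite{ALV}. These results do not provide a way to detect coalescence. The recent exact sampler of \cite{LWYZ} concerns pairwise spin systems on graphs. The exact samplers closest to ours are those of Derezi\'nski, Calandriello and Valko \cite{Der,DCV,CDV}. They generate a determinantally tilted Poisson sample by rejection and then extract the DPP from it. For a kernel with constant diagonal, the sampler of \cite{CDV} draws of the order of $\tau\Tr\cK$ uniform items per trial. This is quadratic in $\tau$ when $\|\cK\|$ stays away from $1$.

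We take the tilted Poisson sample from \cite{Der} and the coupling from \cite{KM,DFL}. The tilted sample is the union of the DPP and an independent Poisson process of intensity $mJ(x,x)\,d\nu(x)$. Our contribution is to show that this noise removes any need for weak interaction. For every $m\ge1$ and every kernel with $\tau<\infty$, the coalescence time $N$ satisfies
\begin{equation*}
1-\exp(-\tau e^{-t})\le\Pr(N>t)\le4\tau e^{-\gamma t},
\end{equation*}
where $\gamma>1/5$ depends only on $m$ and tends to $1$ as $m\to\infty$ (Theorem~\ref{thm:main}). The proof uses a Lyapunov function in which the number of undecided points is corrected by a difference of log-determinants. The resulting sampler makes $O(\tau\log\tau)$ draws on average. No exact method that sees $\nu$ only through such draws has a better worst-case order (Theorem~\ref{thm:lower}). We also show that the original coupling, which is the case $m=0$, can need exponential time as soon as $\|\cK\|>1/2$ (Theorem~\ref{thm:threshold}).

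Section~\ref{sec:Pre} fixes the notation and describes the noisy process. Section~\ref{sec:Sim} gives the algorithm and proves that it is exact. Section~\ref{sec:Run} contains the upper and lower bounds on the running time. Section~\ref{sec:App} extends the logarithmic bound to bounded windows of stationary models on $\mathbb{R}^d$, where $\tau=\infty$, and returns to the Gaussian, Mat\'ern and Cauchy models.

\section{Preliminaries}\label{sec:Pre}
Let $E$ be a Polish space with a Radon measure $\nu$. If $\nu$ has atoms, points of a configuration that share a location are regarded as distinct. We write $|\xi|$ for the number of points of $\xi$, and $A(\xi)=(A(x,y))_{x,y\in\xi}$ for a kernel $A$. Empty determinants equal $1$. Inner products are linear in the second argument, and $uu^*$ is the operator $h\mapsto\langle u,h\rangle u$.

\begin{definition}
A point process $X$ on $E$ is a DPP with kernel $K$ if its joint intensities with respect to $\nu$ are $\det(K(x_i,x_j))_{1\le i,j\le k}$, $k\ge1$.
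\end{definition}

\textbf{Hypothesis (H1):} the integral operator $\cK$ with kernel $K$ is self-adjoint, nonnegative and locally of trace class, and $\|\cK\|<1$.

Put $\cJ=\cK(I-\cK)^{-1}$, so that $\|\cJ\|=\|\cK\|/(1-\|\cK\|)$. Until Section~\ref{sec:App} we also assume the following.

\textbf{Hypothesis (H2):} $0<\tau:=\Tr\cJ<\infty$.

Fix a version of the kernel of $\cJ$ of the form $J(x,y)=\langle\phi_x,\phi_y\rangle$, where $x\mapsto\phi_x$ is a measurable map into a separable Hilbert space $\cH$. The spectral theorem provides one. The vectors $\phi_x$ are used only in the proofs. We discard the points where $J(x,x)=0$ and set
\begin{equation*}
d\mu(x)=J(x,x)\,d\nu(x),\qquad u_x=\frac{\phi_x}{\|\phi_x\|},\qquad G(x,y)=\langle u_x,u_y\rangle .
\end{equation*}
Thus $\mu(E)=\tau$ and $G(x,y)=J(x,y)/\sqrt{J(x,x)J(y,y)}$. Let $S=\int_Eu_xu_x^*\,d\mu(x)$. The map $T:h\mapsto\langle\phi_\cdot,h\rangle$ from $\cH$ to $L^2(E,\nu)$ satisfies $\cJ=TT^*$ and $S=T^*T$. Hence $\cK=T(I+S)^{-1}T^*$, and
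\begin{equation}\label{eq:S}
\|S\|=\|\cJ\|,\qquad K(x,y)=\langle\phi_x,(I+S)^{-1}\phi_y\rangle .
\end{equation}
Let $\sigma=\sum_{n\ge0}\mu^{\otimes n}/n!$, viewed as a measure on finite configurations. The formula for the Janossy densities of a DPP \cite{Macchi,Soshnikov,GY} reads
\begin{equation}\label{eq:Janossy}
\Pr(X\in d\xi)=\det(I-\cK)\,\det G(\xi)\,\sigma(d\xi).
\end{equation}

\begin{definition}
For a noise level $m>0$ and a finite configuration $\eta$, let
\begin{equation*}
M_\eta=\frac1m\sum_{y\in\eta}u_yu_y^*,\qquad R_\eta=(I+M_\eta)^{-1},\qquad F(\eta)=\log\det(I+M_\eta).
\end{equation*}
For $m=0$, let $R_\eta$ be the orthogonal projection onto $\{u_y:y\in\eta\}^\perp$. In both cases, let
\begin{equation*}
\ell(\eta,x)=\langle u_x,R_\eta u_x\rangle\in[0,1].
\end{equation*}
\end{definition}

For $m>0$, the Woodbury identity expresses $\ell$ through the kernel alone:
\begin{equation}\label{eq:ell}
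\ell(\eta,x)=1-\sum_{y,z\in\eta}G(x,y)\big[(mI+G(\eta))^{-1}\big]_{yz}G(z,x).
\end{equation}
Taking a Schur complement, we obtain
\begin{equation}\label{eq:balance}
\det(mI+G(\eta\cup x))=(m+\ell(\eta,x))\det(mI+G(\eta)).
\end{equation}
This also holds for $m=0$, where it is the base-times-height formula for Gram determinants.

\begin{lemma}\label{lem:res}
Let $L\subseteq U$ and $\eta$ be finite configurations.
\begin{enumerate}
\item[(a)] For $m\ge0$, we have $0\le R_U\le R_L\le I$, so $\ell(U,x)\le\ell(L,x)$. Moreover,
\begin{equation*}
\int_E(\ell(L,x)-\ell(U,x))\,d\mu(x)\le\|\cJ\|\,|U\setminus L|.
\end{equation*}
\item[(b)] For $m>0$ and $W=M_U-M_L$,
\begin{equation*}
R_UWR_U\le R_L-R_U\le R_LWR_L .
\end{equation*}
\item[(c)] For $m>0$, $x\in E$ and $y\in\eta$,
\begin{align*}
F(\eta\cup x)-F(\eta)&=\log(1+\ell(\eta,x)/m),\\
F(\eta\setminus y)-F(\eta)&=\log(1-\ell(\eta,y)/m).
\end{align*}
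In particular, $1-\ell(\eta,y)/m\ge m/(m+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Applying the identity $R_L-R_U=R_UWR_L=R_LWR_U$ twice gives
\begin{equation*}
R_L-R_U=R_UWR_U+R_UWR_LWR_U=R_LWR_L-R_LWR_UWR_L .
\end{equation*}
This proves (b). It also shows that $R_L-R_U$ is nonnegative with rank at most $|U\setminus L|$, and for $m=0$ these two facts are clear. Since $R_L-R_U\le I$, its trace is at most $|U\setminus L|$. The integral in (a) equals $\Tr(S(R_L-R_U))$, so (a) follows from \eqref{eq:S}. The identities in (c) are the formula for the determinant of a rank-one perturbation. The first one, applied to $\eta\setminus y$, gives $F(\eta)-F(\eta\setminus y)\le\log(1+1/m)$, which is the last claim.
\end{proof}

The next proposition is the continuum form of Derezi\'nski's composition theorem \cite{Der}; see also \cite[Proposition 1]{CDV}.

\begin{proposition}\label{prop:noise}
Let $m>0$, let $\Pi$ be a Poisson process of intensity $m\mu$ independent of $X$, and let $Y=X\cup\Pi$. The law of $Y$ is proportional to $\det(mI+G(\eta))\,\sigma(d\eta)$. Given $Y=\eta$, the process $X$ is the DPP on the finite set $\eta$ with matrix
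\begin{equation}\label{eq:Q}
Q_\eta=G(\eta)(mI+G(\eta))^{-1}=\Big(\frac1m\langle u_y,R_\eta u_z\rangle\Big)_{y,z\in\eta}.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:Janossy}, the law of $(X,\Pi)$ is proportional to $\det G(\xi)\,m^{|\zeta|}\sigma(d\xi)\sigma(d\zeta)$. For $f\ge0$, the definition of $\sigma$ gives
\begin{equation*}
\iint f(\xi,\zeta)\,\sigma(d\xi)\sigma(d\zeta)=\int\sum_{\xi\subseteq\eta}f(\xi,\eta\setminus\xi)\,\sigma(d\eta).
\end{equation*}
Thus $Y$ has density proportional to $\sum_{\xi\subseteq\eta}m^{|\eta|-|\xi|}\det G(\xi)=\det(mI+G(\eta))$. Given $Y=\eta$, the probability that $X=\xi$ is proportional to $\det(G(\xi)/m)$. This is the finite $L$-ensemble with matrix $G(\eta)/m$, whose correlation matrix is $Q_\eta$. The second form of $Q_\eta$ follows as in \eqref{eq:S}.
\end{proof}

\begin{remark}\label{rem:zero}
By \eqref{eq:balance} and Lemma~\ref{lem:res}(a), $Y$ is repulsive, with Papangelou intensity $m+\ell(\eta,x)$ relative to $\mu$. For $m=0$, we have $J(x,x)\ell(\eta,x)=\det J(\eta\cup x)/\det J(\eta)$ whenever $\det J(\eta)>0$, and this is the intensity used in \cite{DFL}. When $\det J(\eta)=0$, that paper sets the intensity to $0$, while we keep the value $J(x,x)\ell(\eta,x)$. The difference is immaterial if $J$ is strictly positive definite and $\nu$ has no atoms.
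\end{remark}

\section{Simulation}\label{sec:Sim}
\subsection{Dominated CFTP with noise}
Fix $m\ge0$. Take a Poisson process on $E\times\mathbb{R}\times(0,\infty)\times(0,m+1]$ with intensity $d\mu(x)\,ds\,e^{-w}dw\,dv$. Its points are called \emph{individuals}. Each has a location $x$, a birth time $s$, a lifetime $w$ and a mark $v$. Let $D_s$ be the set of individuals alive at time $s$, and let $\Pi_s$ consist of those whose mark is at most $m$. The locations in $D_s$ and in $\Pi_s$ form Poisson processes of intensities $(m+1)\mu$ and $m\mu$. The dominating process $D$ is stationary and reversible. Its size is an $M/M/\infty$ queue, so almost surely it is empty at arbitrarily remote times in the past.

For $t\ge0$, define lower and upper processes $(L^t_s,U^t_s)_{-t\le s\le0}$, starting from
\begin{equation*}
L^t_{-t}=\Pi_{-t},\qquad U^t_{-t}=D_{-t}.
\end{equation*}
An individual that dies is removed from both. An individual born at time $s$, with location $x$ and mark $v$,
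\begin{equation}\label{eq:rule}
\begin{array}{ll}
\mbox{joins }L^t&\mbox{if and only if}\quad v\le m+\ell(U^t_{s-},x),\\[2pt]
\mbox{joins }U^t&\mbox{if and only if}\quad v\le m+\ell(L^t_{s-},x).
\end{array}
\end{equation}
Since $\ell$ is decreasing in the configuration, induction over the jumps of $D$ gives
\begin{equation}\label{eq:funnel}
\Pi_s\subseteq L^t_s\subseteq L^{t'}_s\subseteq U^{t'}_s\subseteq U^t_s\subseteq D_s\qquad(-t'\le-t\le s\le0).
\end{equation}
The \emph{coalescence time} is $N=\inf\{t\ge0:L^t_0=U^t_0\}$. For $m=0$, this is the coupling of \cite{DFL}, with the convention of Remark~\ref{rem:zero}. The following argument is that of \cite{KM}, and we include it for completeness.

\begin{proposition}\label{prop:CFTP}
Almost surely $N<\infty$. For $t>N$, the configuration $L^t_0=U^t_0$ does not depend on $t$, and it has the law of $X\cup\Pi$.
\end{proposition}
\begin{proof}
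Define $Y_s\subseteq D_s$ by starting from $\emptyset$ whenever $D$ is empty, and admitting a newborn individual if and only if $v\le m+\ell(Y_{s-},x)$. Then $\Pi_s\subseteq Y_s\subseteq D_s$, and induction gives $L^t_s\subseteq Y_s\subseteq U^t_s$. The three processes agree after any time at which $D$ is empty. Hence $N<\infty$, and the common value is $Y_0$.

By \eqref{eq:balance}, the birth and death process with birth rate $(m+\ell(\eta,x))\,d\mu(x)$ and unit death rates is in detailed balance with the law of $X\cup\Pi$. Start it at time $-t$ from an independent sample of this law, with independent exponential lifetimes, and drive it by the individuals born after $-t$. It still has this law at time $0$. It equals $Y_0$ at time $0$ if its initial points die before $-t/2$ and $D$ is empty at some time in $[-t/2,0]$. The probability of this event tends to $1$ as $t\to\infty$.
\end{proof}

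\subsection{Recovering the determinantal point process}
Algorithm~\ref{alg:main} doubles the horizon until the two processes agree, and then removes the noise. By reversibility, $D$ is extended into the past by simulating a copy of it forwards. Each individual keeps its mark from one run to the next.

\begin{algorithm}
\caption{Simulation of a DPP with noise level $m>0$ and initial horizon $t_0>0$}
\label{alg:main}
\begin{algorithmic}
\STATE sample $D_0$, Poisson of intensity $(m+1)\mu$, with marks uniform on $(0,m+1]$
\STATE $t\leftarrow t_0$
\REPEAT
\STATE extend $D$ backwards to time $-t$
\STATE $L\leftarrow\Pi_{-t}$;\quad $U\leftarrow D_{-t}$
\FOR{each jump of $D$ in $(-t,0]$, in chronological order}
\IF{the jump is the birth of $x$ with mark $v$}
\STATE $a\leftarrow\ell(L,x)$;\quad $b\leftarrow\ell(U,x)$, both computed by \eqref{eq:ell}
\STATE add $x$ to $U$ if $v\le m+a$;\quad add $x$ to $L$ if $v\le m+b$
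\ELSE
\STATE remove the dead individual from $L$ and $U$
\ENDIF
\ENDFOR
\STATE $t\leftarrow2t$
\UNTIL{$L=U$}
\RETURN a sample of the DPP on the finite set $L$ with matrix $Q_L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Under \textup{(H1)} and \textup{(H2)}, Algorithm~\ref{alg:main} terminates almost surely, and its output has the law of $X$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:CFTP}, the loop ends with $L$ distributed as $X\cup\Pi$. By Proposition~\ref{prop:noise}, the last step samples from the conditional law of $X$ given $X\cup\Pi$.
\end{proof}

\section{Running time}\label{sec:Run}
Forwards in time, $(L^t_s,U^t_s)$ is a Markov jump process on pairs $L\subseteq U$. Write
\begin{equation*}
a_x=\ell(L,x),\qquad b_x=\ell(U,x),\qquad Z=|U\setminus L|,
\end{equation*}
so that $0\le b_x\le a_x\le1$. By \eqref{eq:rule}, the generator is
\begin{equation}\label{eq:gen}
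\begin{split}
\cA f(L,U)={}&\int_E(m+b_x)\,[f(L\cup x,U\cup x)-f(L,U)]\,d\mu(x)\\
&+\int_E(a_x-b_x)\,[f(L,U\cup x)-f(L,U)]\,d\mu(x)\\
&+\sum_{y\in U}[f(L\setminus y,U\setminus y)-f(L,U)].
\end{split}
\end{equation}
The jump rate is at most $(m+1)\tau+|D_s|$, and the functions used below have bounded jumps, so Dynkin's formula applies to them. At time $-t$, the variable $Z$ is Poisson with mean $\tau$. Its drift is
\begin{equation}\label{eq:AZ}
\cA Z=\int_E(a_x-b_x)\,d\mu(x)-Z.
\end{equation}

\subsection{Coalescence with noise}
The right side of \eqref{eq:AZ} can be large and positive. We cancel the integral using the function $\Phi=F(U)-F(L)$. A birth at $x$ in both processes lowers $\Phi$ by an amount comparable to $a_x-b_x$, and the noise guarantees a supply of such births. For $m\ge1$, set
\begin{equation*}
\theta=\log\Big(1+\frac1m\Big),\qquad\beta=\frac1{m^2(4m+6)},\qquad\gamma=1-\theta-\beta .
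\end{equation*}
The number $\gamma$ increases to $1$ with $m$. At $m=1$ it equals $9/10-\log2>1/5$.

\begin{lemma}\label{lem:drift}
Let $m\ge1$ and $\Psi=(1-\theta)Z+\Phi$. For all finite $L\subseteq U$,
\begin{equation*}
Z/4\le\Psi\le Z\qquad\mbox{and}\qquad\cA\Psi\le-\gamma\Psi .
\end{equation*}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:res}(c), $0\le\Phi\le\theta Z$. As $1-\theta\ge1-\log2>1/4$, the first claim follows. We now bound $\cA\Phi$.

\emph{Births.} Fix $x$, drop the subscripts, and put $r=(m+b)/(m+1)$. A birth in both processes changes $\Phi$ by
\begin{equation*}
\log\frac{m+b}{m+a}\le-\frac{a-b}{m+a}\le-\frac{a-b}{m+1}.
\end{equation*}
A birth in $U$ alone changes $\Phi$ by $\log(1+b/m)=\log r+\theta$. The two integrands in \eqref{eq:gen} therefore have sum at most
\begin{equation}\label{eq:births}
(a-b)(-r+\log r+\theta)\le-(1-\theta)(a-b).
\end{equation}

\emph{Deaths.} Put $p_y=b_y/m$ for $y\in U$, and $q_y=a_y/m$ for $y\in L$. By Lemma~\ref{lem:res}(c), the sum in \eqref{eq:gen} equals
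\begin{equation*}
\Sigma=\sum_{y\in U\setminus L}\log(1-p_y)+\sum_{y\in L}\log\frac{1-p_y}{1-q_y}.
\end{equation*}
For $y\in L$, we have $p_y\le q_y$ and $1-q_y\ge m/(m+1)$. Hence
\begin{equation}\label{eq:logratio}
\log\frac{1-p_y}{1-q_y}\le\frac{q_y-p_y}{1-q_y}\le\Big(1+\frac1m\Big)(q_y-p_y).
\end{equation}
Next, $\sum_{y\in U}p_y=\Tr(M_UR_U)=\Tr(I-R_U)$, and likewise $\sum_{y\in L}q_y=\Tr(I-R_L)$. All these operators have finite rank. Subtracting, we get
\begin{equation}\label{eq:trace}
\sum_{y\in L}(q_y-p_y)=\sum_{y\in U\setminus L}p_y-\Tr(R_L-R_U).
\end{equation}
By Lemma~\ref{lem:res}(b) and the inequality $\|R_Uu_y\|\ge\langle u_y,R_Uu_y\rangle=mp_y$,
\begin{equation}\label{eq:gain}
\Tr(R_L-R_U)\ge\frac1m\sum_{y\in U\setminus L}\|R_Uu_y\|^2\ge m\sum_{y\in U\setminus L}p_y^2 .
\end{equation}
Combining \eqref{eq:logratio}--\eqref{eq:gain} with $\log(1-p)\le-p-p^2/2$ yields
\begin{equation}\label{eq:deaths}
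\begin{split}
\Sigma&\le\sum_{y\in U\setminus L}\Big[-p_y-\frac{p_y^2}2+\Big(1+\frac1m\Big)(p_y-mp_y^2)\Big]\\
&=\sum_{y\in U\setminus L}\Big[\frac{p_y}m-\Big(m+\frac32\Big)p_y^2\Big]\le\beta Z,
\end{split}
\end{equation}
because $\beta$ is the maximum of the last quadratic.

By \eqref{eq:births} and \eqref{eq:deaths},
\begin{equation*}
\cA\Phi\le-(1-\theta)\int_E(a_x-b_x)\,d\mu(x)+\beta Z.
\end{equation*}
Adding $1-\theta$ times \eqref{eq:AZ} gives $\cA\Psi\le-\gamma Z\le-\gamma\Psi$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}, and let $m\ge1$. For all $t\ge0$,
\begin{equation}\label{eq:main}
1-\exp(-\tau e^{-t})\le\Pr(N>t)\le\Ex|U^t_0\setminus L^t_0|\le4\tau e^{-\gamma t}.
\end{equation}
Consequently,
\begin{equation*}
\log\tau\le\Ex[N]\le\frac{1+\log(1+4\tau)}{\gamma}\le5+5\log(1+4\tau).
\end{equation*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:drift} and Dynkin's formula, $e^{\gamma s}\,\Ex\Psi(L^t_s,U^t_s)$ is nonincreasing on $[-t,0]$. Therefore
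\begin{equation*}
\Ex|U^t_0\setminus L^t_0|\le4\,\Ex\Psi(L^t_0,U^t_0)\le4e^{-\gamma t}\,\Ex|D_{-t}\setminus\Pi_{-t}|=4\tau e^{-\gamma t}.
\end{equation*}
If $N>t$, then $U^t_0\ne L^t_0$, and this gives the middle inequality in \eqref{eq:main}.

An individual of $D_0\setminus\Pi_0$ lies in $U^{t'}_0\setminus L^{t'}_0$ for every $t'$ smaller than its age. The number of such individuals with age greater than $t$ is Poisson with mean $\tau e^{-t}$. This proves the first inequality.

The upper bound on $\Ex[N]$ follows by integrating $\min(1,4\tau e^{-\gamma t})$. The first inequality in \eqref{eq:main} says that $N-\log\tau$ stochastically dominates a standard Gumbel variable, whose mean is positive. This gives the lower bound.
\end{proof}

In the next statement, an operation is an exact real arithmetic operation, a comparison, an evaluation of an elementary function or of $J$, or the generation of a uniform random variable.

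\begin{corollary}\label{cor:cost}
Assume \textup{(H1)} and \textup{(H2)}, with $\tau\ge2$. With $m=1$ and $t_0=5\log(4\tau)$, Algorithm~\ref{alg:main} uses on average $O(\tau\log\tau)$ draws from $\mu/\tau$ and $O(\tau^3\log\tau)$ operations. The constants are absolute.
\end{corollary}
\begin{proof}
Maintain the inverses of $I+G(L)$ and $I+G(U)$. When $n$ individuals are alive, computing these inverses costs $O(1+n^3)$ operations. Evaluating \eqref{eq:ell} and updating the inverses by block inversion costs $O(1+n^2)$ per jump. The final finite DPP can be sampled in $O(1+n^3)$ operations by Gaussian elimination \cite{LGD,Poulson}.

The number of individuals alive at some time in a given unit interval is Poisson with mean $4\tau$. By Minkowski's inequality, the number of draws and the number of operations in a run with horizon $t\ge1$ have $L^2$ norms $O(t\tau)$ and $O(t\tau^3)$, respectively. By \eqref{eq:main}, the run with horizon $2^jt_0$, $j\ge1$, takes place with probability at most $(4\tau)^{1-2^{j-1}}\le8^{1-2^{j-1}}$. Since $\sum_j2^j8^{(1-2^{j-1})/2}<\infty$, the Cauchy--Schwarz inequality completes the proof.
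\end{proof}

\subsection{Coalescence without noise}
For $m=0$, the worst-case behaviour changes at $\|\cK\|=1/2$, that is, at $\|\cJ\|=1$. The exponential decay in part (a) below is obtained by the usual count of undecided points, as in \cite{Huber}.

\begin{theorem}\label{thm:threshold}
Let $m=0$.
\begin{enumerate}
\item[(a)] Assume \textup{(H1)}, \textup{(H2)} and $\|\cK\|\le1/2$. Then
\begin{equation*}
\Pr(N>t)\le\tau\min\Big\{e^{-(1-\|\cJ\|)t},\ \frac1{1+t}\Big\}.
\end{equation*}
\item[(b)] Let $1/2<q<1$ and $\lambda=q/(1-q)$. On $E=[0,1)$ with Lebesgue measure, take $K(x,y)=q\sum_{k=0}^{n-1}e^{2\pi ik(x-y)}$. Then $\|\cK\|=q$, $\tau=\lambda n$, and
\begin{equation*}
\Pr(N<t)\le(1+nt)\,e^{-n(\lambda-1-\log\lambda)}.
\end{equation*}
This holds under either convention of Remark~\ref{rem:zero}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{eq:AZ} and Lemma~\ref{lem:res}(a), $\cA Z\le-(1-\|\cJ\|)Z$, which gives the first bound. For the second, note that $Z$ increases at rate at most $Z$ and decreases at rate $Z$. For $s\le0$, put $r(s)=|s|/(1+|s|)$, so that $r'=-(1-r)^2$. When $Z_s=z\ge1$, the drift of $1-r(s)^{Z_s}$ is at most
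\begin{equation*}
zr^{z-1}(1-r)^2+zr^z(1-r)-zr^{z-1}(1-r)=0,
\end{equation*}
and the state $z=0$ is absorbing. Hence $\Pr(Z_0>0)\le\Ex[1-r(-t)^{Z_{-t}}]\le\tau/(1+t)$.

(b) Here $\cH=\mathbb{C}^n$ and $u_x=n^{-1/2}(e^{-2\pi ikx})_{0\le k<n}$. By the Vandermonde determinant, any $n$ of these vectors with distinct locations span $\cH$. Under either convention, the normalized intensity is therefore $0$ at a configuration with at least $n$ distinct points, and it is $1$ at the empty configuration.

Suppose that $|D_s|\ge n$ throughout $[-t,0]$. By \eqref{eq:rule} and induction, $L^t_s=\emptyset$ and $U^t_s=D_s$ on this interval, so $N\ge t$. The mean number of jumps of $|D|$ from $n$ to $n-1$ in the interval is $nt\Pr(|D_0|=n)$. Thus $\Pr(N<t)\le(1+nt)\Pr(|D_0|\le n)$. Since $|D_0|$ is Poisson with mean $\lambda n>n$, the Chernoff bound finishes the proof.
\end{proof}

\begin{remark}
Part (b) shows that the bound $O(\tau\log\tau)$ of \cite{DFL} does not hold for all kernels satisfying \textup{(H1)}, even stationary ones. Its derivation applies to $Z$ a hitting time estimate for a queue with a fixed arrival rate, whereas the arrival rate in \eqref{eq:AZ} can be of order $\tau$. The exactness of that algorithm is not affected.
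\end{remark}

\subsection{A lower bound for other algorithms}
The lower bound in \eqref{eq:main} concerns one coupling. We now consider any randomized procedure that knows $E$, $J$ and $\tau$, and that learns about $\nu$ only through independent draws from $\mu/\tau$. Both Algorithm~\ref{alg:main} and the algorithm of \cite{DFL} are of this type. The proof uses two priors with matching moments, a device from minimax estimation; see for instance \cite{WY}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every large integer $n$, there are a space $E$, a kernel $J$ and a family of measures $\nu$, all with $\tau=n$ and $\|\cK\|\le1/2$, such that any procedure as above that is exact on the whole family makes, for some member of the family, more than $c\,\tau\log\tau$ draws with probability at least $1/2$.
\end{theorem}
\begin{proof}
Let $E$ be a disjoint union of $2n$ unit segments $E_1,E_1',\dots,E_n,E_n'$. Let $J(x,y)$ be $1$ if $x$ and $y$ lie in the same segment, and $0$ otherwise. For $z\in[0,1]^n$, let $\nu_z$ spread mass $z_i$ uniformly on $E_i$ and mass $1-z_i$ uniformly on $E_i'$. Then $\tau=n$ and $\|\cJ\|\le1$. By \eqref{eq:Janossy}, the segments $E_i$ are occupied independently, with probabilities $f(z_i)$, where $f(z)=z/(1+z)$.

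Let $k=\lfloor(\log n)/10\rfloor$. For $\epsilon\in\{0,1\}$, let $\pi_\epsilon$ be the probability measure giving mass $2^{1-k}\binom kj$ to $j/k$, for each $0\le j\le k$ with $j\equiv\epsilon\pmod2$. For a smooth function $g$, the difference $\int g\,d\pi_0-\int g\,d\pi_1$ is a multiple of a $k$-th finite difference. It equals $\pm2^{1-k}k^{-k}g^{(k)}(\zeta)$ for some $\zeta\in[0,1]$. Thus $\pi_0$ and $\pi_1$ agree on polynomials of degree less than $k$. On the other hand, $|f^{(k)}|\ge k!\,2^{-k-1}$ on $[0,1]$, so the numbers $p_\epsilon=\int f\,d\pi_\epsilon$ satisfy
\begin{equation*}
|p_0-p_1|\ge4^{-k}k!/k^k\ge(4e)^{-k}\ge n^{-1/4}.
\end{equation*}

Under $P_\epsilon$, choose the $z_i$ independently with law $\pi_\epsilon$ and run the procedure. By exactness, the number of occupied segments $E_i$ in the output is binomial with parameters $n$ and $p_\epsilon$. Let $A$ be the event that this number is closer to $np_0$ than to $np_1$. By Chebyshev's inequality, $P_0(A^c)$ and $P_1(A)$ are at most $n^{-1/2}$.

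Let $M=\lfloor e^{-21}nk\rfloor$, and generate the first $M$ draws whether or not they are used. Let $n_i$ count those that fall in $E_i\cup E_i'$, and let $C=\{\max_in_i<k\}$. Each $n_i$ is binomial with parameters $M$ and $1/n$, so
\begin{equation*}
P_0(C^c)\le n\Big(\frac{eM}{nk}\Big)^k\le ne^{-20k}\le\frac{e^{20}}n .
\end{equation*}
Given $z$, the density of the $M$ draws is a product over $i$ of polynomials of degree $n_i$ in $z_i$. Their law restricted to $C$ is therefore the same under $P_0$ and $P_1$. Let $B$ be the event that the procedure stops after at most $M$ draws. Then $P_0(A\cap B\cap C)=P_1(A\cap B\cap C)$, and so
\begin{equation*}
P_0(B)\le P_0(A^c)+P_0(C^c)+P_1(A)\longrightarrow0 .
\end{equation*}
For large $n$, there is thus a $z$ for which $B$ has probability at most $1/2$. Since $M$ is of order $n\log n$, the theorem follows.
\end{proof}

\section{Application to stationary models}\label{sec:App}
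\subsection{Models on the whole space}
We now drop (H2). Let $E=\mathbb{R}^d$ with Lebesgue measure, and write $|B|$ for the volume of a Borel set $B$. Let
\begin{equation*}
K(x,y)=\int_{\mathbb{R}^d}\widehat K(k)e^{2\pi ik\cdot(x-y)}dk,
\end{equation*}
where $\widehat K\ge0$ is integrable and nonzero, with $\|\cK\|=\|\widehat K\|_\infty<1$. The kernel $J(x,y)=J_0(x-y)$ has spectral density $\widehat J=\widehat K/(1-\widehat K)$. In particular, $J_0$ is continuous and square integrable. Put $H=J_0(0)$, so that $d\mu(x)=H\,dx$.

We take $\cH=L^2(\widehat J(k)\,dk/H)$ and $u_x(k)=e^{-2\pi ik\cdot x}$. The map $x\mapsto u_x$ is continuous. By Plancherel's theorem, $S$ is multiplication by $\widehat J$, so \eqref{eq:S} still holds. Fix $m\ge1$. For an infinite configuration $\eta$, define $R_\eta$ as the decreasing strong limit of $R_{\eta'}$ over finite $\eta'\subseteq\eta$. Define $\ell$ as before, and define $Q_\eta$ by the last expression in \eqref{eq:Q}.

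The process $D$ is now never empty, so the proof of Proposition~\ref{prop:CFTP} does not apply. Instead we use extreme boundary conditions. For a bounded Borel set $B$ and $t\ge0$, define $(L^{B,t}_s,U^{B,t}_s)_{-t\le s\le0}$ as follows. Outside $B$, the lower process is empty and the upper process equals $D_s$. Inside $B$, they start from $\Pi_{-t}\cap B$ and $D_{-t}\cap B$ and follow \eqref{eq:rule}, with $\ell$ evaluated at the whole configurations. Only finitely many births occur in $B$, so this is well defined. As in \eqref{eq:funnel},
\begin{equation*}
L^{B,t}_0\subseteq L^{B',t'}_0\subseteq U^{B',t'}_0\subseteq U^{B,t}_0\qquad(B\subseteq B',\ t\le t').
\end{equation*}
Put $L^t=\bigcup_BL^{B,t}_0$ and $U^t=\bigcap_BU^{B,t}_0$. These limits can be taken along the cubes $B_n=[-n,n]^d$ or along any fixed translate of them. Hence the pair $(L^t,U^t)$ is stationary in space. The coalescence time of a window $\Lambda$ is
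\begin{equation*}
N_\Lambda=\inf\{t\ge0:L^t\cap\Lambda=U^t\cap\Lambda\}.
\end{equation*}

\begin{lemma}\label{lem:boundary}
Write $L_s=L_s^{B,t}$, $U_s=U_s^{B,t}$ and $V_s=U_s\cap B$, and let
\begin{align*}
\delta_s&=\int_B(\ell(V_s,x)-\ell(U_s,x))\,d\mu(x),\\
\varepsilon(B)&=(4+2\|\cJ\|)\int_B\int_{B^c}|J(x,y)|^2\,dy\,dx .
\end{align*}
Then $\Ex\delta_s\le\varepsilon(B)$, $\varepsilon(B_n)=o(|B_n|)$, and
\begin{equation}\label{eq:box}
\Ex|V_0\setminus L_0|\le4H|B|e^{-\gamma t}+20\,\varepsilon(B).
\end{equation}
\end{lemma}
\begin{proof}
Write $R=R_{V_s}$. Apply the upper bound in Lemma~\ref{lem:res}(b) to $V_s$ and finite sets increasing to $U_s$. This gives
\begin{equation*}
\delta_s\le\frac1m\sum_{y\in D_s\setminus B}\int_B|\langle u_x,Ru_y\rangle|^2\,d\mu(x).
\end{equation*}
Now $Ru_y=u_y-(I-R)u_y$. Also $(I-R)^2\le M_{V_s}/4$, because $z^2/(1+z)^2\le z/4$ for $z\ge0$. Using $\|S\|=\|\cJ\|$ and $V_s\subseteq D_s\cap B$, we bound the last integral by
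\begin{equation*}
2\int_B|G(x,y)|^2\,d\mu(x)+\frac{\|\cJ\|}{2m}\sum_{x\in D_s\cap B}|G(x,y)|^2 .
\end{equation*}
The sets $D_s\cap B$ and $D_s\setminus B$ are independent Poisson processes of intensity $(m+1)\mu$, and $(m+1)/m\le2$. Taking expectations gives $\Ex\delta_s\le\varepsilon(B)$. Next,
\begin{equation*}
\frac1{|B_n|}\int_{B_n}\int_{B_n^c}|J(x,y)|^2\,dy\,dx=\int_{\mathbb{R}^d}|J_0(z)|^2\,\frac{|B_n\setminus(B_n+z)|}{|B_n|}\,dz,
\end{equation*}
which tends to $0$ by dominated convergence.

The pair $(L_s,V_s)$ jumps at the rates in \eqref{eq:gen} for the space $B$, with one change. At rate $(\ell(V_s,x)-\ell(U_s,x))\,d\mu(x)$, a birth in both processes is replaced by a birth in $V$ alone. The effect of this replacement on $\Psi$ is
\begin{equation*}
\Psi(L,V\cup x)-\Psi(L\cup x,V\cup x)=1-\theta+\log(1+\ell(L,x)/m)\le1 .
\end{equation*}
By Lemma~\ref{lem:drift}, the drift of $\Psi(L_s,V_s)$ is therefore at most $-\gamma\Psi(L_s,V_s)+\delta_s$. It follows that $\Ex\Psi(L_0,V_0)\le H|B|e^{-\gamma t}+\varepsilon(B)/\gamma$, and this gives \eqref{eq:box}.
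\end{proof}

\begin{theorem}\label{thm:infinite}
Let $X$ be a stationary DPP on $\mathbb{R}^d$ as above, let $m\ge1$, and let $\Lambda$ be a bounded Borel set.
\begin{enumerate}
\item[(a)] For all $t\ge0$,
\begin{equation*}
\Pr(N_\Lambda>t)\le4H|\Lambda|e^{-\gamma t}.
\end{equation*}
In particular, $Y:=\bigcup_tL^t=\bigcap_tU^t$ almost surely.
\item[(b)] Given $Y$, sample the DPP on the finite set $Y\cap\Lambda$ whose matrix is the restriction of $Q_Y$. The result has the law of $X\cap\Lambda$.
\item[(c)] If $J_0$ has compact support, this sample can almost surely be computed from finitely many individuals, with finitely many operations.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The point process $U^t\setminus L^t$ is stationary, and its restriction to $B$ is contained in $V_0\setminus L_0$. Take $B=B_n$ in \eqref{eq:box}, divide by $|B_n|$, and let $n\to\infty$. This shows that the intensity of $U^t\setminus L^t$ is at most $4He^{-\gamma t}$, and (a) follows.

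(b) Write $L_{(n)}=L_0^{B_n,n}$ and $U_{(n)}=U_0^{B_n,n}$. By (a), these configurations increase and decrease, respectively, to $Y$. Since $D_0\cap\Lambda$ is finite, they agree on $\Lambda$ for large $n$. The operators $\Delta_n=R_{L_{(n)}}-R_{U_{(n)}}$ decrease strongly to an operator $\Delta\ge0$. The field
\begin{equation*}
\langle u_x,\Delta u_x\rangle=\inf_{B,t}\big[\ell(L_0^{B,t},x)-\ell(U_0^{B,t},x)\big]
\end{equation*}
is stationary. By Lemmas~\ref{lem:res}(a) and \ref{lem:boundary}, with $B=B_n$ and $t=n$,
\begin{equation*}
H|B_n|\,\Ex\langle u_0,\Delta u_0\rangle\le\|\cJ\|\,\Ex|V_0\setminus L_0|+\varepsilon(B_n)=o(|B_n|).
\end{equation*}
Thus, almost surely, $\Delta u_x=0$ for almost every $x$. By continuity, this holds for every $x$.

Let $Y_{(n)}$ be the configuration $Y_0$ from the proof of Proposition~\ref{prop:CFTP}, constructed for the restriction of $J$ to $B_n$ from the individuals located in $B_n$. Induction over the jumps gives $L_{(n)}\subseteq Y_{(n)}\subseteq U_{(n)}$. Hence $Y_{(n)}\cap\Lambda=Y\cap\Lambda$ for large $n$, and
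\begin{equation*}
-\Delta_n\le R_{Y_{(n)}}-R_Y\le\Delta_n .
\end{equation*}
By polarization, the restriction of $Q_{Y_{(n)}}$ to $Y\cap\Lambda$ converges almost surely to that of $Q_Y$. The latter is therefore a valid correlation matrix. The law of a finite DPP is continuous in its matrix. So, by Propositions~\ref{prop:noise} and \ref{prop:CFTP}, the law of our sample is the limit in total variation of the laws of $X_n\cap\Lambda$, where $X_n$ is the $L$-ensemble of $J$ on $B_n$.

By \eqref{eq:S}, the process $X_n$ has kernel $K_n(x,y)=H\langle u_x,(I+S_n)^{-1}u_y\rangle$, where $S_n=\int_{B_n}u_xu_x^*\,d\mu(x)$. Since $S_n$ increases strongly to $S$, we have $K_n\to K$ pointwise. For measurable $0\le g\le\mathbf{1}_\Lambda$ and $B_n\supseteq\Lambda$,
\begin{equation*}
\Ex\prod_{x\in X_n}(1-g(x))=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\Lambda^k}\det(K_n(x_i,x_j))\prod_{i=1}^kg(x_i)\,dx_1\cdots dx_k .
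\end{equation*}
The determinants lie in $[0,H^k]$ by Hadamard's inequality. By dominated convergence, the limiting law has the generating functional of $X\cap\Lambda$. This proves (b).

(c) Suppose that $J_0$ vanishes outside $[-r,r]^d$, and let $C_j=[-jr,jr]^d$. Let $\eta\subseteq D_s$ for some $s\in[-t,0]$, and let $h$ be a finite linear combination of vectors $u_x$. We first show that $\langle h,R_\eta h\rangle$ can be enclosed in arbitrarily short intervals using finite parts of $\eta$. Take $j$ so large that $C_j$ contains the points defining $h$, and put
\begin{equation*}
h_j=R_{\eta\cap C_j}h,\qquad c_j=\langle h,h_j\rangle,\qquad w_j=\sum_{y\in\eta\cap(C_{j+1}\setminus C_j)}|\langle u_y,h_j\rangle|^2 .
\end{equation*}
The numbers $c_j$ and $w_j$ are computed from finitely many values of $G$, as in \eqref{eq:ell}. The vector $h_j=h-M_{\eta\cap C_j}h_j$ is a combination of vectors $u_x$ with $x\in C_j$. It is therefore orthogonal to $u_y$ for $y\notin C_{j+1}$, and Lemma~\ref{lem:res}(b) gives
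\begin{equation*}
c_j-w_j/m\le\langle h,R_\eta h\rangle\le c_j .
\end{equation*}
Let $A$ be the operator whose columns are the vectors $u_y$ occurring in $w_j$, and let $g_j=\|G(D_s\cap C_{j+1})\|$. The Woodbury identity gives
\begin{equation*}
c_j-c_{j+1}=\big\langle A^*h_j,(mI+A^*R_{\eta\cap C_j}A)^{-1}A^*h_j\big\rangle\ge\frac{w_j}{m+g_j}.
\end{equation*}
The norm $g_j$ is at most the largest absolute row sum of the matrix. This is at most $3^d$ times the largest number of points of $D_s$ in a cell of the grid $r\mathbb{Z}^d$ that meets $C_{j+1}$. The individuals alive at some time in $[-t,0]$ form a homogeneous Poisson process. By the Borel--Cantelli lemma, almost surely $g_j=O(j)$, uniformly in $s\in[-t,0]$. Thus $\sum_j1/(m+g_j)=\infty$, while $\sum_j(c_j-c_{j+1})<\infty$. Hence $\liminf_jw_j=0$, as required.

Almost surely, no mark equals either of its thresholds in \eqref{eq:rule}. Each comparison is then settled by a sufficiently short enclosure, so $L_{(n)}$ and $U_{(n)}\cap B_n$ are computed in finitely many steps. Increasing $n$ until they agree determines $Y$ on any given bounded set. Applying the enclosures to $\eta=Y$ and polarizing, we obtain the matrix in (b) to any precision. The same is then true of the probabilities of the finitely many subsets of $Y\cap\Lambda$. Finally, select a subset by inversion with one uniform variable. This variable almost surely differs from all the cumulative probabilities, so finite precision suffices.
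\end{proof}

\begin{remark}
Part (a) bounds how far into the past one has to go. In part (c) we prove termination only, and give no bound on the size of the region of space that is inspected.
\end{remark}

\subsection{Gaussian, Mat\'ern and Cauchy models}
The three planar models of \cite{LMR} used in \cite{DFL} have an intensity $\rho$ and a scale $\alpha\le\alpha_{\max}$. In each of them $K$ is nonnegative, so $\|\cK\|=\widehat K(0)=(\alpha/\alpha_{\max})^2$. The same value is the norm of the periodic approximation on the unit square, whose eigenvalues are $\widehat K(k)$, $k\in\mathbb{Z}^2$.

For these periodic kernels, Theorem~\ref{thm:threshold}(a) gives logarithmic coalescence without noise when $\alpha/\alpha_{\max}$ is fixed below $1/\sqrt2$. This accounts for the short running times observed in \cite{DFL}. The Gaussian experiment there has $\rho=50$ and $\alpha=0.04$, so that $\|\cJ\|\approx0.34$ and $\tau\approx57.5$. Our bound gives
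\begin{equation*}
\Ex[N]\le\frac{1+\log\tau}{1-\|\cJ\|}<8,
\end{equation*}
whereas $\tau\log\tau\approx233$. With noise, Theorem~\ref{thm:main} covers the periodic kernels for every $\alpha<\alpha_{\max}$. Parts (a) and (b) of Theorem~\ref{thm:infinite} cover the models on $\mathbb{R}^2$ in the same range.

\begin{thebibliography}{99}

\bibitem{ALV}
N.~Anari, Y.~P. Liu, and T.-D. Vuong, \emph{Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence}, Proc. FOCS, 2022; arXiv:2204.02570.

\bibitem{CDV}
D.~Calandriello, M.~Derezi\'nski, and M.~Valko, \emph{Sampling from a $k$-DPP without looking at all items}, Proc. NeurIPS, 2020; arXiv:2006.16947.

\bibitem{CCCYZ}
X.~Chen, Z.~Chen, Z.~Chen, Y.~Yin, and X.~Zhang, \emph{Rapid mixing on random regular graphs beyond uniqueness}, arXiv:2504.03406 (2025).

\bibitem{DFL}
L.~Decreusefond, I.~Flint, and K.~C. Low, \emph{Perfect simulation of determinantal point processes}, arXiv:1311.1027 (2013).

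\bibitem{Der}
M.~Derezi\'nski, \emph{Fast determinantal point processes via distortion-free intermediate sampling}, Proc. COLT, 2019; arXiv:1811.03717.

\bibitem{DCV}
M.~Derezi\'nski, D.~Calandriello, and M.~Valko, \emph{Exact sampling of determinantal point processes with sublinear time preprocessing}, Proc. NeurIPS, 2019; arXiv:1905.13476.

\bibitem{FFG}
P.~A. Ferrari, R.~Fern\'andez, and N.~L. Garcia, \emph{Perfect simulation for interacting point processes, loss networks and Ising models}, Stochastic Process. Appl. \textbf{102} (2002), 63--88.

\bibitem{GY}
H.-O. Georgii and H.~J. Yoo, \emph{Conditional intensity and Gibbsianness of determinantal point processes}, J. Stat. Phys. \textbf{118} (2005), 55--84.

\bibitem{HKPV}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{Huber}
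M.~Huber, \emph{Spatial birth--death swap chains}, Bernoulli \textbf{18} (2012), 1031--1041.

\bibitem{KM}
W.~S. Kendall and J.~M{\o}ller, \emph{Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes}, Adv. in Appl. Probab. \textbf{32} (2000), 844--865.

\bibitem{LGD}
C.~Launay, B.~Galerne, and A.~Desolneux, \emph{Exact sampling of determinantal point processes without eigendecomposition}, J. Appl. Probab. \textbf{57} (2020); arXiv:1802.08429.

\bibitem{LMR}
F.~Lavancier, J.~M{\o}ller, and E.~Rubak, \emph{Determinantal point process models and statistical inference}, J. R. Stat. Soc. Ser. B \textbf{77} (2015), 853--877.

\bibitem{LR}
F.~Lavancier and E.~Rubak, \emph{On simulation of continuous determinantal point processes}, Stat. Comput. \textbf{33} (2023), Article 120.

\bibitem{LWYZ}
H.~Liu, C.~Wang, Y.~Yin, and C.~Zhou, \emph{Exact local sampling from coupling independence}, arXiv:2612.31093 (2026).

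\bibitem{Macchi}
O.~Macchi, \emph{The coincidence approach to stochastic point processes}, Adv. in Appl. Probab. \textbf{7} (1975), 83--122.

\bibitem{Poulson}
J.~Poulson, \emph{High-performance sampling of generic determinantal point processes}, Philos. Trans. Roy. Soc. A \textbf{378} (2020); arXiv:1905.00165.

\bibitem{PW}
J.~G. Propp and D.~B. Wilson, \emph{Exact sampling with coupled Markov chains and applications to statistical mechanics}, Random Structures Algorithms \textbf{9} (1996), 223--252.

\bibitem{ST}
T.~Shirai and Y.~Takahashi, \emph{Random point fields associated with certain Fredholm determinants I: fermion, Poisson and boson point processes}, J. Funct. Anal. \textbf{205} (2003), 414--463.

\bibitem{Soshnikov}
A.~Soshnikov, \emph{Determinantal random point fields}, Russian Math. Surveys \textbf{55} (2000), 923--975.

\bibitem{WY}
Y.~Wu and P.~Yang, \emph{Minimax rates of entropy estimation on large alphabets via best polynomial approximation}, IEEE Trans. Inform. Theory \textbf{62} (2016), 3702--3720.

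\end{thebibliography}
\end{document}
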